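# Heaviest First Beats Breadth First: A Short Proof of the Recall Tree Boosting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the boosting theorem of Daumé, Karampatziakis, Langford and Mineiro, which bounds the multiclass error of a tree after $t>2$ splits by $H_1-\gamma(1+\ln t)$. One comparison with a breadth-first tree replaces the recurrence, harmonic sum and integral estimate of the original argument. The proof also closes a gap in that argument and gives the best possible guarantee on the decrease in entropy.

## 1 Introduction

Why does repeatedly splitting the heaviest leaf make a decision tree accurate? The theorem behind the Recall Tree [1] gives one answer. If a weak learner can remove $\gamma$ bits of label entropy at every node, then $t>2$ splits leave an error rate of at most $H_1-\gamma(1+\ln t)$, where $H_1$ is the initial entropy.

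A proof has two things to handle.

- **Unbalanced trees.** A split may send almost all examples one way, so the algorithm need not proceed level by level.
- **The additive constant.** Bounding the mass of the $i$th split node by $1/i$ gives a total of about $0.58+\ln t$, which is short of $1+\ln t$.

Our approach compares the nodes of the finished tree with its top levels. A full level carries mass 1, so splitting all of it removes $\gamma$ bits. The algorithm splits the $t$ heaviest nodes, so it collects at least as much mass as a breadth-first rule would. Apart from arithmetic, the only further tool is $\ln x\le x-1$.

This note contributes:

- A three-paragraph proof of the theorem with its stated constant, for every $t>2$ (Section 3.1 and Appendix A).
- The exact guarantee when weak learning is assumed only at the nodes that are split, which comes from the same comparison (Section 3.2).

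### 1.1 Prior Work

The closest argument is the one in Appendix A of [1]. It tracks the entropy over time, bounds the mass of each split by pigeonhole, solves the resulting recurrence, and compares a harmonic sum with an integral. That comparison uses $\sum_{i\le t}1/i\ge 1+\ln t$, which is false for every $t\ge2$. The argument does prove the weaker bound with the harmonic sum, and hence $\ln(t+1)$, in place of $1+\ln t$. We recall that the conference version [2] states the $\ln(t+1)$ form, but have not verified this. We know of no earlier complete proof of the stronger form.

We keep two standard ingredients from [1]: the weighted entropy of the leaves, and the bound on a leaf's error through its most likely label. That paper also suggests level-by-level boosting as an intuition, which our proof makes literal. The split-by-split method goes back to Kearns and Mansour [3], and was applied to the LOMTree by Choromanska and Langford [4].

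The observation that heaviest-first growth selects the heaviest nodes of an infinite tree comes from source coding. It is the classical proof that Tunstall's algorithm maximizes expected depth [5] (see also [6]). We reprove it in one sentence and apply it to boosting.

The original argument can also be repaired by combining $\sum_{i\le t}1/i\ge\frac12+\ln t$, the Hellman–Raviv inequality [7], and our use of weak learning at the leaves. That route keeps every step of the original and needs a harder entropy inequality.

## 2 The Splitting Algorithm

We use the population setting of [1]. Examples $(x,y)$ are drawn from a fixed distribution with $y\in\{1,\dots,K\}$. Each internal node of a binary tree has a *router*, which sends $x$ left or right.

The *mass* $f_n$ of a node $n$ is the probability that an example reaches it. If $\pi_{i|n}$ is the probability of label $i$ given that $n$ is reached, the entropy of the node is
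$$H_n=\sum_i\pi_{i|n}\log_2\frac1{\pi_{i|n}}.$$
The root has mass 1 and entropy $H_1$. Nodes of mass zero contribute nothing to any sum.

The algorithm starts from the root. It performs $t$ splits, each time choosing a leaf of largest mass, with ties broken arbitrarily, and installing the router that a learner returns for that leaf. Each final leaf predicts its most likely label. We write $\epsilon$ for the error rate of the final tree, and set
$$W=\sum_{n\text{ leaf}}f_nH_n,\qquad D=\sum_{n\text{ internal}}f_n.$$

## 3 Theoretical Results

### 3.1 The Boosting Bound

**Definition 1** ($\gamma$-weak learning). Let $\gamma\ge0$. We say $\gamma$-weak learning holds at a node $n$ if the learner, run on the examples reaching $n$, returns a router whose two sides $l,r$ satisfy
$$f_lH_l+f_rH_r\le f_n(H_n-\gamma).\tag{1}$$

This is the inequality of [1], multiplied by $f_n$. The definition there asks for it on all distributions, which implies it at every node, leaves included. Read literally, that definition covers single-label distributions and so rules out $\gamma>0$. We make no use of this degeneracy, since we assume (1) only at the nodes of the tree.

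**Theorem 2** (stated in [1]). *Suppose $\gamma$-weak learning holds at every node of the tree, and a heaviest leaf is split at each step. After $t>2$ splits,*
$$\epsilon\le H_1-\gamma(1+\ln t).$$

Appendix A contains the whole proof and relies on no other result. It shows that the split nodes account for $\gamma(\ln t+\frac34)$ and the leaves for the remaining $\gamma/4$.

### 3.2 The Role of the Leaves

The final leaves are never split. Is the hypothesis needed there? It is, but only for $t=3,4,5,6$. Write $t+1=2^k+j$ with integers $0\le j<2^k$, and let
$$B_t=k+j/2^k.$$
This is the linear interpolation of $\log_2(t+1)$ between the points where $t+1$ is a power of two.

**Proposition 3.** *If $\gamma$-weak learning holds at the internal nodes, then after $t\ge1$ heaviest-first splits,*
$$\epsilon\le W\le H_1-\gamma B_t.$$
*For every $t$, some instance with $\gamma=1$ attains equality throughout. For $t>2$, this weaker hypothesis guarantees the conclusion of Theorem 2 if and only if $t\ge7$.*

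The proof is in Appendix B. In particular, the guaranteed decrease in entropy grows like $\gamma\log_2t$, which is faster than $\gamma\ln t$.

## 4 Conclusion

Heaviest-first growth splits at least as much mass as breadth-first growth, and each unit of split mass removes $\gamma$ bits of entropy. This gives the Recall Tree bound with its stated constant and identifies the best possible rate. Like the theorem of [1], these results concern the population algorithm and do not cover its online, finite-sample implementation.

## A Proof of Theorem 2

*Proof.* Sum (1) over the internal nodes. The term $f_nH_n$ cancels for each of them except the root, leaving
$$W\le H_1-\gamma D.\tag{2}$$

For bookkeeping, continue the tree forever below its leaves by halving masses, so that level $d$ has $2^d$ nodes of total mass 1. The split nodes are $t$ heaviest nodes of this tree: when $n$ was split, every never-split node lay at or below a current leaf, and so was no heavier than $n$. Thus $D$ is at least the total mass of any $t$ nodes. Write $t+1=2^k+j$ with $0\le j<2^k$, and take levels $0,\dots,k-1$ together with the $j$ heaviest nodes of level $k$. Using $x-1\ge\ln x$ at $x=t/2^k$,
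$$D\ \ge\ k+\frac j{2^k}\ =\ k+2^{-k}+\Big(\frac t{2^k}-1\Big)\ \ge\ \ln t+(1-\ln2)k+2^{-k}\ \ge\ \ln t+\frac34.\tag{3}$$
The last step holds because $1-\ln2>\frac14$ and $t>2$ forces $k\ge2$. The term $2^{-k}$ is needed only when $k=2$.

At a leaf $n$ of positive mass, (1) forces $H_n\ge\gamma$. If $p=\max_i\pi_{i|n}$, the error rate at $n$ is therefore
$$1-p\ \le\ \ln\frac1p\ \le\ \sum_i\pi_{i|n}\ln\frac1{\pi_{i|n}}\ =\ (\ln2)H_n\ \le\ \frac34H_n\ \le\ H_n-\frac\gamma4.\tag{4}$$
Averaging over the leaves gives $\epsilon\le W-\gamma/4$. By (2) and (3), this is at most $H_1-\gamma(1+\ln t)$. $\qquad\blacksquare$

## B Proof of Proposition 3

*Proof.* Weak learning at the leaves was used only in the last step of (4), and $t>2$ only in the last step of (3). Without those steps we still have $\epsilon\le W\le H_1-\gamma D$ and $D\ge B_t$.

For equality, let $x$ be uniform on $\{0,1\}^{k+1}$, and let a node at depth $d$ route on bit $d+1$. Split levels $0,\dots,k-1$ in order, followed by $j$ nodes of level $k$. A node at depth $d$ has mass $2^{-d}$, so this order is heaviest-first and $D=B_t$. Let the label $y$ be the final leaf reached by $x$. At each internal node the direction taken is a fair bit determined by $y$, so $H_n=1+\frac12(H_l+H_r)$. Hence (1) and (2) are equalities with $\gamma=1$, and $\epsilon=W=0=H_1-B_t$.

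It remains to compare $B_t$ with $1+\ln t$. If $t\ge7$ then $k\ge3$, and (3) gives $B_t-\ln t\ge0.3k+2^{-k}>1$. In the other cases $B_t<1+\ln t$, so the instance above violates the conclusion of Theorem 2:

| $t$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $B_t$ | 2 | 2.25 | 2.5 | 2.75 |
| $1+\ln t$ | 2.098… | 2.386… | 2.609… | 2.791… |

This proves the last claim. $\qquad\blacksquare$

## C Entropy in Nats

Entropy is defined in bits in [1], but the appendix of that paper computes with natural logarithms. Theorem 2 also holds when the entropies and $\gamma$ are measured in nats.

The unit enters Appendix A only through the inequality $1-p\le\frac34H_n$. Since $2\ln2>\frac43$, in nats this follows from the Hellman–Raviv inequality [7],
$$H_n\ge(2\ln2)(1-p).$$
To verify it, note that $H_n$ is at least $\ln(1/p)$. By merging all labels other than the most likely one, $H_n$ is also at least the binary entropy of $p$. Both functions meet the line $(2\ln2)(1-p)$ at $p=\frac12$ and $p=1$. The first is convex, so it lies above the line for $p\le\frac12$. The second is concave, so it lies above the line for $\frac12\le p\le1$.
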